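\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\KL}{KL}

\title{\large\bfseries Two-Sample Testing via Label-Blind Compression:\\
Lower Bounds and an Exact Power Envelope for Gaussian Mean Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
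The truncated MMD test of Cui, Li and Song compresses the pooled sample to $d$ eigen-directions before it consults the group labels. We ask how much power any such compression can retain, whatever the summary and the decision rule. We consider two Gaussian samples in $\R^q$ with identity covariance, total size $N$, sample proportion $p$ bounded away from $0$ and $1$, and means at distance $r$. Power is averaged over the direction of the shift. Put $\theta=p(1-p)r^2(N+2\sqrt{Nq})/q$. If the pooled sample selects the set of rejected labelings from a class of VC dimension $V$, then power exceeds size by at most $C\theta(1+\sqrt{V/N})$. For the truncated MMD this gives $C\theta\sqrt d$, for every kernel. For summaries of $B$ nats with $N\ll B\ll N\min(N,q)$ and $q/N$ convergent, we show that the best local power at level $\alpha$ is $\Phi(\theta\sqrt{\gamma B/N}-z_\alpha)+o(1)$. The constant $\gamma$ is explicit, and equals $0.407\ldots$, $4/9$ and $1/2$ when $q/N\to0$, $1$ and $\infty$. The envelope is attained by a permutation test based on a low-rank projection, which is found by an exponential-time search.
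\end{abstract}

\section{Introduction}

We study how much power a two-sample test can keep if it compresses the pooled data without using the group labels. For Gaussian mean shifts we prove a finite-sample limit that covers arbitrary summaries and arbitrary decision rules. Over a wide range of summary lengths we then find the optimal limiting power exactly.

The data are independent samples $\{x_i\}_{i=1}^n$ from $P$ and $\{y_j\}_{j=1}^m$ from $Q$, both on $\R^q$, and the null hypothesis is $P=Q$. We write $N=n+m$ and $p=n/N$. The maximum mean discrepancy (MMD) test \cite{gretton} is a quadratic form in the labels whose matrix is the pooled Gram matrix. Cui, Li and Song \cite{cls} replace this matrix by its $d$ leading eigencomponents. They recommend a small fixed $d$, and they report gains in both power and speed. They also suggest that the full-rank test is unlikely to do well when the signal escapes the retained components.

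One could try to improve their method by changing the kernel, the retained directions or the form of the statistic. All of these changes keep one feature: the pooled sample is reduced to a small object first, and the labels enter afterwards. We show that this feature alone limits the power.

Our results concern normal distributions with identity covariance and comparable sample sizes. The means are at distance $r$, and power is averaged over the direction of the shift. Theorem~\ref{th:vc} bounds power minus size in terms of the VC dimension of the possible rejection sets. It implies that a rank-$d$ test needs
\[
r^2\gtrsim\frac{\sqrt q}{N}\sqrt{\frac{\min(N,q)}{d}}
\]
to have nontrivial power, whereas $r^2\gg\sqrt q/N$ suffices without compression. The same theorem applies to statistics on sparse graphs and to decision rules computed by small circuits.

Theorems~\ref{th:env} and~\ref{th:att} are the main results. They give the exact local power envelope for summaries of $B$ nats when $N\ll B\ll N\min(N,q)$ and $q/N$ has a limit in $[0,\infty]$. Nothing is assumed about the form of the test, yet the envelope is attained by a quadratic statistic built on a projection of rank of order $B/N$. In this sense hard truncation is optimal. The directions of our optimal test are described coarsely, however, and no eigengap plays a role.

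Earlier work on compressed kernel tests analyzes particular constructions. These include random projections \cite{lopes}, linear-time statistics \cite{ramdas}, random features \cite{choikim,mukherjee}, Nystr\"om landmarks \cite{chatalic} and fast summation in low dimension \cite{choi26}. Truncation along within-group eigen-directions \cite{lacroix} uses the labels, so it is not a rank-$d$ test in our sense. The closest lower bounds we know come from testing under communication constraints \cite{ahlswede,hadar,szabo}. In particular, Sahasranand and Tyagi \cite{sahasranand} show that about $q/r^2$ bits are needed to detect a correlation of norm $r$ between a Gaussian vector and a scalar held by different parties. Their sample size is unrestricted and their bounds are up to constants. Here the sample is limited, the summary has many more bits than there are observations, and the constant is exact.

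Several ideas in the proofs are borrowed. The second-moment bound in Lemma~\ref{lm:post} is standard in Gaussian clustering \cite{banks}. The log-concave decomposition of a spin system comes from \cite{bb,bbd}, and the interpolation in Theorem~\ref{th:vc} is due to Maurey and Pisier \cite{pisier}. The use of transport inequalities for converse bounds goes back to Marton \cite{marton}. Decorrelation through a Gaussian channel is from \cite{eldan,eam}. The rate function in Lemma~\ref{lm:sphere} is that of rank-one spherical integrals \cite{gm}, which were extended to sublinear rank in \cite{husson}. Our encoder resembles the successive encoder of \cite{venkat}.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:quad} studies quadratic forms of the labels. Section~\ref{sec:vc} gives the finite-sample bound and Section~\ref{sec:env} the exact envelope. Section~\ref{sec:concl} lists what remains open. The proofs are in Appendix~\ref{app:main}, and the published results they use are stated as (F1)--(F9) in Appendix~\ref{app:tech}.

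\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. Two conditions are in force everywhere.

\textbf{A1. Gaussian Location Model.} $P=\mathcal N((1-p)\delta,I_q)$ and $Q=\mathcal N(-p\delta,I_q)$ for some $\delta\in\R^q$.

\textbf{A2. Comparable Sample Sizes.} $p\in[p_0,1-p_0]$ for a fixed $p_0>0$.

The positive constants $c$ and $C$ depend only on $p_0$ and may change from line to line.

\subsection{Label-Blind Compression}

Arrange the observations in uniformly random order as the rows of $Z\in\R^{N\times q}$. Let $\ell\in\{0,1\}^N$ mark the rows drawn from $P$, and put
\[
s=\sqrt{p(1-p)},\qquad w=(\ell-p\one)/s .
\]
The vector $w$ has the uniform law $\pi_0$ on a finite set $\mathcal W$, and $\|w\|^2=N$. Given $w$, the matrix $Z-sw\delta^\top$ is standard Gaussian. A test may use auxiliary randomness $\zeta$ that is independent of the data. Every test then rejects when $w\in\cR(Z,\zeta)$, for some set $\cR(Z,\zeta)\subset\mathcal W$.

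\begin{definition}
A test has \emph{label complexity} at most $V$ if, for each $\zeta$, the family $\{\cR(Z,\zeta):Z\in\R^{N\times q}\}$ has VC dimension at most $V$. It has \emph{length} at most $B$ nats if, for each $\zeta$, this family has at most $e^B$ members.
\end{definition}

Thus a test of length $B$ maps the unlabeled sample to one of $e^B$ summaries, and then applies any rule to the summary and the labels. Neither step has a computational restriction.

Let $\Size$ be the rejection probability at $\delta=0$. Let $\Pow$ be the rejection probability when $\delta$ is uniform on the sphere of radius $r>0$. An upper bound on $\Pow$ also bounds the worst-case power over any class of alternatives containing this sphere. We use the notation
\[
\Omega=N+2\sqrt{Nq},\qquad \tau=\frac{s^2r^2}{q},\qquad \theta=\tau\Omega,\qquad \beta=\frac{\tau}{1+N\tau}.
\]

\subsection{The Posterior Law of the Labels}

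For a symmetric $N\times N$ matrix $J$, define $\pi_J(w)\propto\exp(w^\top Jw/2)$ on $\mathcal W$. We write $\pi_J[f]$, $\Var_J$ and $\Cov_J$ for its moments, and $\bar w_J=\pi_J[w]$. Set
\[
J(Z)=\beta(ZZ^\top-qI_N).
\]
From now on, $Z$ is standard Gaussian under $\E$ and $\PP$. Since its rows are exchangeable,
\begin{equation}\label{eq:sym}
\E\,\pi_{J(Z)}=\pi_0 .
\end{equation}

\begin{lemma}\label{lm:post}
Let $\Pow_G$ be the rejection probability when $s\delta\sim\mathcal N(0,\tau I_q)$. If $\theta\le c$, every test satisfies
\[
|\Pow-\Pow_G|\le\theta,\qquad \bigl|\Pow_G-\E\,\pi_{J(Z)}(\cR(Z,\zeta))\bigr|\le C\theta .
\]
\end{lemma}

In view of \eqref{eq:sym}, a test gains power only through the dependence of $\cR$ on $Z$. Our task is to quantify this gain.

\section{Quadratic Forms of the Labels}\label{sec:quad}

\subsection{Variance and Sensitivity Bounds}

\begin{lemma}\label{lm:var}
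If $\|J\|\le c$, then $\Cov_J(w)\preceq CI_N$, and $\Var_J(w^\top Aw)\le C(1+\|\bar w_J\|^2)\|A\|_F^2$ for every matrix $A$.
\end{lemma}

The next lemma shows that the posterior changes slowly with the data. Define
\[
\Gamma(Z)^2=\sup_{U\in\R^{N\times q},\ \|U\|_F=1}\Var_{J(Z)}(\beta w^\top UZ^\top w).
\]

\begin{lemma}\label{lm:sens}
Every $f:\mathcal W\to\R$ satisfies $\|\nabla_Z\pi_{J(Z)}[f]\|_F^2\le\Gamma(Z)^2\Var_{J(Z)}(f)$. If $\theta\le c$, then $\E\,\Gamma(Z)^2\le C\theta^2/N$ and $\E\|\bar w_{J(Z)}\|^2\le C\theta^2$.
\end{lemma}

\subsection{Local Asymptotic Normality}

Call a sequence of symmetric matrices $\Delta=\Delta_N$ \emph{admissible} if
\[
\|\Delta\|_F=O(1),\qquad\|\Delta\|\to0,\qquad\textstyle\sum_i\Delta_{ii}^2\to0 .
\]
For $\rho\ge0$ let $\Psi_\rho(t)=\Phi(\Phi^{-1}(t)+\rho)$. This function is continuous, increasing and concave on $[0,1]$.

\begin{lemma}\label{lm:lan}
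Let $N\to\infty$, $\|J\|\to0$ and $\|\bar w_J\|=O(1)$. Let $\Delta$, $\Delta'$ and $A$ be admissible, with $\|A\|_F=1$, and write $L_\Delta=d\pi_{J+\Delta}/d\pi_J$. Then:
\begin{enumerate}
\item[(a)] $\pi_J[L_\Delta L_{\Delta'}]=\exp(\langle\Delta,\Delta'\rangle/2)+o(1)$.
\item[(b)] Under $\pi_{J+\Delta}$, we have $w^\top Aw-\pi_J[w^\top Aw]-\langle A,\Delta\rangle\xrightarrow{d}\mathcal N(0,2)$.
\item[(c)] Uniformly in $\cR\subset\mathcal W$, we have $\pi_{J+\Delta}(\cR)\le\Psi_\rho(\pi_J(\cR))+o(1)$, where $\rho=\|\Delta\|_F/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{remark}
The lemma holds for every deterministic sequence. It therefore applies to random matrices that satisfy its hypotheses in probability, with $o_p(1)$ errors.
\end{remark}

\section{A Finite-Sample Bound on Power}\label{sec:vc}

\subsection{Tests of Bounded Label Complexity}

\begin{theorem}\label{th:vc}
Let Assumptions A1--A2 hold. For all $N$, $q$ and $r$, every test of label complexity at most $V$ satisfies
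\[
|\Pow-\Size|\le C\theta\bigl(1+\sqrt{V/N}\bigr).
\]
\end{theorem}

Call a test \emph{quadratic} if it rejects when $w^\top Aw+u^\top w>t$. Here the symmetric matrix $A$, the vector $u$ and the threshold $t$ may be any measurable functions of $(Z,\zeta)$.

\begin{corollary}\label{co:ex}
Let Assumptions A1--A2 hold. Then $|\Pow-\Size|$ is at most
\begin{enumerate}
\item[(a)] $C\theta\sqrt d$, for a quadratic test with $\operatorname{rank}A\le d$, where $d\ge1$;
\item[(b)] $C\theta(1+\sqrt{(T\log N)/N})$, for a quadratic test in which $A$ has at most $T$ nonzero entries;
\item[(c)] $C\theta(1+\sqrt{T\log(T+N)/N})$, if the decision is computed from $\ell$ by a circuit of $T$ binary Boolean gates, built from $(Z,\zeta)$ in any way.
\end{enumerate}
\end{corollary}

\subsection{Discussion on Truncation Dimension and Kernel Choice}

\textbf{The Truncated MMD.} The biased and unbiased statistics of \cite{cls} are quadratic, with $A$ proportional to the truncated Gram matrix. Their bootstrap threshold depends only on $Z$ and on simulated variables. Corollary~\ref{co:ex}(a) therefore covers every kernel and every bandwidth computed from the pooled sample. It also covers their multiple-kernel statistic, with $d$ the total rank. Suppose next that $\hat d\le\bar d$ is chosen from an independent labeled sample, and that the kernel and bandwidth rule are rotation invariant. Each candidate test then has constant power on the sphere. So the selected test has power at most the largest candidate size plus $C\theta\sqrt{\bar d}$.

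\textbf{The Cost of a Small Rank.} The linear-kernel MMD uses $Ns^2\|\bar x-\bar y\|^2\sim\chi^2_q(Ns^2r^2)$, and is consistent when $r^2\gg\sqrt q/N$. If $d=o(\min(N,q))$, we can choose such an $r$ with $\theta\sqrt d\to0$. The full-rank test then has power tending to one, while $\Pow-\Size\to0$ for every rank-$d$ test. This is compatible with the theorems of \cite{cls}, which keep the dimension fixed. It is also compatible with their balanced location experiments, in all of which $\theta\ge3.6$.

\textbf{The Cost per Permutation.} At the separation $r^2\asymp\sqrt q/N$ we have $\theta\asymp\min(N,q)^{-1/2}$. As $\min(N,q)\to\infty$, nontrivial power at this separation requires $V\gtrsim N\min(N,q)$. By part (c), a circuit that evaluates the test on a relabeling then needs at least of order $N\min(N,q)/\log N$ gates, even after unlimited preprocessing.

\section{The Exact Power Envelope}\label{sec:env}

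This section uses one more condition.

\textbf{A3. Intermediate Length.} As $N\to\infty$, we have $B/N\to\infty$, $B/(N\min(N,q))\to0$ and $\kappa_N:=\sqrt{Nq}/\Omega\to\kappa\in[0,1/2]$.

The values $\kappa=0$, $1/3$ and $1/2$ correspond to $q/N\to0$, $1$ and $\infty$.

\subsection{The Cost of Describing a Direction}

Let $W=(ZZ^\top-qI_N)/\Omega$. Its largest eigenvalue tends to $1$, and its spectral distribution tends to the law $\mu$ described in (F2). For $0\le x<1$ define
\begin{equation}\label{eq:rate}
\cI(x)=\frac12\int_0^{x\wedge\kappa}\frac{t\,dt}{\kappa^2+(1-2\kappa)t}+\frac12\log\frac{1-x\wedge\kappa}{1-x},
\qquad
\gamma=\max_{0<x<1}\frac{x^2}{2\cI(x)} .
\end{equation}
The ratio is nondecreasing on $(0,\kappa]$ and vanishes as $x\to1$. When $\kappa=0$ it also vanishes as $x\to0$. We can thus fix a positive maximizer $x_*\in[\kappa,1)$. Letting $x\to0$ shows that $\gamma\ge2\kappa^2$. Elementary calculus gives the following values, rounded in the first row.

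\begin{center}
\begin{tabular}{cccc}
\toprule
$\lim q/N$ & $\gamma$ & $x_*$ & $\cI(x_*)$\\
\midrule
$0$ & $0.407$ & $0.715$ & $0.628$\\
$1$ & $4/9$ & $2/3$ & $1/2$\\
$\infty$ & $1/2$ & $1/2$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lm:sphere}
Let $\Lambda$ be deterministic symmetric matrices of order $N-o(N)$, with $\limsup\|\Lambda\|\le1$ and spectral distribution tending to $\mu$. Let $u$ be uniform on the unit sphere.
\begin{enumerate}
\item[(a)] For $x\in[0,1)$, we have $\PP(u^\top\Lambda u\ge x)\le e^{-N(\cI(x)-o(1))}$.
\item[(b)] If $\lambda_{\max}(\Lambda)\to1$, $x\in[\kappa,1)$ and $\epsilon>0$, then $\PP(u^\top\Lambda u\ge x-\epsilon)\ge e^{-N(\cI(x)+\epsilon)}$ for large $N$.
\end{enumerate}
\end{lemma}

A random codebook therefore needs $N\cI(x)$ nats to name a direction with Rayleigh quotient $x$. The next lemma shows that no summary describes $W$ more efficiently than a list of such directions. For a random element $M$ defined jointly with $Z$, let $D(M)=\KL(\PP_{Z|M}\,\|\,\PP_Z)$. This is a function of $M$.

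\begin{lemma}\label{lm:summary}
\begin{enumerate}
\item[(a)] On an extended probability space there is a standard Gaussian matrix $\tilde Z$, independent of $M$, such that
\[
\E\bigl\|\E[J(Z)\mid M]\bigr\|_F^2\le\E\|J(Z)-J(\tilde Z)\|_F^2\le C\theta^2\bigl(1+\E D(M)/N\bigr).
\]
\item[(b)] Under A3, if $D(M)\le(1+o_p(1))B$, then $\|\E[J(Z)\mid M]\|_F^2\le(2\gamma+o_p(1))\,\theta^2B/N$.
\end{enumerate}
\end{lemma}

\subsection{The Envelope and a Test That Attains It}

\begin{theorem}\label{th:env}
Let Assumptions A1--A3 hold, and let $\theta\sqrt{\gamma B/N}\to b\in[0,\infty)$. Every sequence of tests of length at most $B$ with $\limsup\Size\le\alpha$ satisfies
\[
\limsup\Pow\le\Phi(b-z_\alpha).
\]
\end{theorem}

The difficulty is that, for $b>0$, the uncompressed problem can be solved with vanishing error. A direct likelihood ratio argument therefore gives nothing. We instead represent the null through posteriors $\pi_{J(\tilde Z)}$, with $\tilde Z$ close to $Z$ but independent of the summary. Averaging over several such couplings shows that only the conditional mean of $J(Z)$ contributes to the power, once the summary has been slightly refined.

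The matching test has a truncation dimension $d$, and is built in three steps.
\begin{enumerate}
\item Let $\zeta$ consist of $d$ lists, each of $\lfloor e^{B/d}\rfloor$ independent standard Gaussian vectors in $\R^N$.
\item For $k=1,\dots,d$, project the $k$th list onto $\{\one,c_1,\dots,c_{k-1}\}^\perp$ and normalize it. Let $c_k$ be the resulting unit vector that maximizes $\|Z^\top c_k\|$.
\item Reject when $\sum_{k\le d}(c_k^\top w)^2$ exceeds its $(1-\alpha)$-quantile under $\pi_0$.
\end{enumerate}
The summary consists of the $d$ selected indices, so the test has length at most $B$.

\begin{theorem}\label{th:att}
This test has level $\alpha$ whenever $P=Q$. For normal distributions with identity covariance, its power depends only on the distance between the means. Under the assumptions of Theorem~\ref{th:env}, there is a choice $d=(1+o(1))B/(N\cI(x_*))$ for which its power tends to $\Phi(b-z_\alpha)$.
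\end{theorem}

\begin{remark}
The two theorems identify the limiting maximin power on the sphere $\|\delta\|=r$. The optimal test is quadratic of rank $d$, and $b=\lim x_*\theta\sqrt{d/2}$. Hence the order $\theta\sqrt d$ in Corollary~\ref{co:ex}(a) is sharp when $1\ll d\ll\min(N,q)$.
\end{remark}

\begin{remark}
In the three tabulated cases, the optimal test spends less than one bit per observation on each direction. By Lemma~\ref{lm:sphere}, its directions have Rayleigh quotient close to $x_*<1$, so they are not leading eigenvectors of $W$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For Gaussian mean shifts, label-blind compression has a price that no choice of kernel or decision rule can remove. We bounded this price in finite samples and computed it exactly for summaries of intermediate length.

Several questions remain open. We do not obtain the exact constant when $B=O(N)$ or $B\asymp N\min(N,q)$. Our optimal encoder takes exponential time, and we do not claim that the test of \cite{cls}, or any other efficient test, reaches the envelope. Finally, our bounds say nothing about scale alternatives, for which the simulations of \cite{cls} show large gains from truncation.

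\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Main Proofs}\label{app:main}

\subsection{Proof of Lemma \ref{lm:post}}

Given $w$, the vector $Z^\top w/\sqrt N\sim\mathcal N(\sqrt Ns\delta,I_q)$ is sufficient for $\delta$. Its law is rotation invariant under both priors, so it is enough to compare the laws of its squared norm. Given $\delta$, this norm is $\chi^2_q(\lambda)$ with $\lambda=Ns^2\|\delta\|^2$. Under the spherical prior $\lambda=N\tau q$, and under the Gaussian prior $\lambda\sim N\tau\chi^2_q$.

Let $f_{q,\lambda}$ be the noncentral density. Its Poisson mixture form gives $\partial_\lambda f_{q,\lambda}=(f_{q+2,\lambda}-f_{q,\lambda})/2$. Also $\|f_{k+2,0}-f_{k,0}\|_1=\E|\chi_k^2/k-1|\le\sqrt{2/k}$. Hence $\|f_{q,\lambda}-f_{q,\lambda'}\|_1\le|\lambda-\lambda'|/\sqrt{2q}$. Averaging over $\lambda$ bounds the $L^1$ distance by $N\tau\le\theta$.

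Under the Gaussian prior and given $w$, the columns of $Z$ are independent $\mathcal N(0,I_N+\tau ww^\top)$. The likelihood ratio with respect to the null is
\[
L_w(Z)=(1+N\tau)^{-q/2}\exp(\beta\|Z^\top w\|^2/2).
\]
So the posterior of $w$ is $\pi_{J(Z)}$, and $\Pow_G=\E[\bar L\,\pi_{J(Z)}(\cR)]$ with $\bar L=\pi_0[L_w]$. For independent $w,w'\sim\pi_0$ and $N\tau\le1/2$, Gaussian integration gives
\[
\E\bar L^2=\E\bigl(1-\tau^2(w^\top w')^2\bigr)^{-q/2}\le\E\exp\bigl(q\tau^2(w^\top w')^2\bigr).
\]
By Hoeffding's inequality for sampling without replacement, $w^\top w'$ is centered and sub-Gaussian with variance proxy $CN$. Since $Nq\tau^2\le\theta^2$, we get $\E\bar L^2\le1+C\theta^2$. Therefore $\E|\bar L-1|\le C\theta$. \qed

\subsection{Proof of Lemma \ref{lm:var}}

We use the measures $\nu_h$, the vectors $a=a(h)$ and $\xi=w-a$, and the notion of a good field from Appendix~\ref{app:tilt}. Put $\vartheta=\|J\|$ and $J_+=J+\vartheta I_N$. Then $0\preceq J_+\preceq2\vartheta I_N$ and $\pi_{J_+}=\pi_J$. Draw $w\sim\pi_J$ and an independent standard Gaussian $g$, and set
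\[
y=J_+^{1/2}w+g,\qquad h=J_+^{1/2}y .
\]
Expectations in this proof refer to these variables. The joint density of $(w,y)$ is proportional to $\exp(h^\top w-\|y\|^2/2)$, so $w$ has law $\nu_h$ given $y$. The negative log-density of $y$ has Hessian $I_N-J_+^{1/2}\Cov_{\nu_h}(w)J_+^{1/2}$. By Lemma~\ref{lm:tilt}(a), this is at least $I_N/2$ when $\vartheta\le c$. Thus (F3) gives
\begin{equation}\label{eq:bl}
\Var F(h)\le4\vartheta\,\E\|\nabla F(h)\|^2 .
\end{equation}
For $F(h)=\nu_h[f]$ we have $\nabla F=\Cov_{\nu_h}(f,w)$, and so $\|\nabla F\|^2\le C\Var_{\nu_h}(f)$. The law of total variance yields
\begin{equation}\label{eq:tot}
\Var_J(f)\le C\,\E\Var_{\nu_h}(f).
\end{equation}
Taking $f$ linear proves the first claim.

Since $\|h\|\le2\vartheta\sqrt N+\sqrt{2\vartheta}\|g\|$, the field $h$ is good outside an event of probability $e^{-cN}$. Lemma~\ref{lm:tilt}(b) then gives $\|\E\xi\|\le C$. Combining this with \eqref{eq:bl} and the Lipschitz property of $a$, we obtain
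\begin{equation}\label{eq:a}
\Cov(a)\preceq C\vartheta I_N,\qquad\|\E a\|\le\|\bar w_J\|+C .
\end{equation}

We may take $A$ symmetric. Since $w_i^2=1+(1-2p)w_i/s$, the diagonal of $A$ contributes an affine function with variance at most $C\sum_iA_{ii}^2$. If $A$ has zero diagonal, write
\begin{equation}\label{eq:dec}
w^\top Aw=a^\top Aa+2(Aa)^\top\xi+\xi^\top A\xi .
\end{equation}
For good $h$, Lemma~\ref{lm:tilt}(b) bounds the $\nu_h$-variance by $C(\|Aa\|^2+\|A\|_F^2)$. For every $h$ this variance is at most $N^2\|A\|_F^2$. The second claim now follows from \eqref{eq:tot} and \eqref{eq:a}. \qed

\subsection{Proof of Lemma \ref{lm:sens}}

The derivative of $\pi_{J(Z)}[f]$ in the direction $U$ is $\Cov_{J(Z)}(f,\beta w^\top UZ^\top w)$. The Cauchy--Schwarz inequality gives the first claim.

On the event $\mathcal G$ of (F1), we have $\|J(Z)\|\le9\theta$ and $\beta^2\|Z\|^2\le9\theta^2/N$. There Lemma~\ref{lm:var} gives $\Gamma^2\le C(\theta^2/N)(1+\|\bar w_{J(Z)}\|^2)$. Off $\mathcal G$ we use $\Gamma\le\beta N\|Z\|$ and $\PP(\mathcal G^c)\le2e^{-2N}$. It follows that
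\[
\E\,\Gamma^2\le C(\theta^2/N)\bigl(1+\E\|\bar w_{J(Z)}\|^2\bigr).
\]
By \eqref{eq:sym}, $\bar w_{J(Z)}$ has mean zero. The Gaussian Poincar\'e inequality, applied to each coordinate, gives $\E\|\bar w_{J(Z)}\|^2\le CN\,\E\,\Gamma^2$. For $\theta\le c$, these two inequalities imply both remaining bounds. \qed

\subsection{Proof of Lemma \ref{lm:lan}}

Let $T_\Delta=(w^\top\Delta w-\pi_J[w^\top\Delta w])/2$. We will show that
\begin{equation}\label{eq:mgf}
\log\pi_J[e^{T_\Delta}]=\|\Delta\|_F^2/4+o(1)\quad\text{for every admissible }\Delta .
\end{equation}
This suffices, because admissible sequences form a vector space and $L_\Delta=e^{T_\Delta}/\pi_J[e^{T_\Delta}]$. Applying \eqref{eq:mgf} to $\Delta+\Delta'$ gives (a). Applying it to $\Delta+2tA$ gives the moment generating function required for (b). Applying it to $t\Delta$ shows that $\log L_\Delta$ is asymptotically $\mathcal N(-\rho^2/2,\rho^2)$ under $\pi_J$. Part (c) then follows from the Neyman--Pearson lemma along subsequences on which $\rho$ converges.

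\textbf{Removing the field.} Use the variables from the proof of Lemma~\ref{lm:var}. The diagonal of $\Delta$ contributes a term with vanishing variance, so for the limit law we may assume that it is zero. By \eqref{eq:a},
\[
\E\|\Delta a\|^2\le C\vartheta\|\Delta\|_F^2+\|\Delta\|^2\|\E a\|^2\to0 .
\]
Consider \eqref{eq:dec} with $A=\Delta$. Its first term has vanishing variance by \eqref{eq:bl}, and its second term is $o_p(1)$ by Lemma~\ref{lm:tilt}(b). Put $\omega_i=N^{-1}+(\Delta^2)_{ii}$. These weights have a bounded sum and a vanishing maximum, so \eqref{eq:a} gives $\E\sum_i\omega_ia_i^2\to0$. It remains to study $\xi^\top\Delta\xi$ under $\nu_h$, for deterministic good fields with $\sum_i\omega_i|a_i|\to0$.

\textbf{Removing the conditioning.} Fix $\epsilon\in(0,1/2)$, and let $S$ contain the $\lceil\epsilon N\rceil$ indices with the smallest $(\Delta^2)_{ii}$. Obtain $F$ from $\Delta$ by setting the rows and columns in $S$ to zero. Then $\|F\|\to0$, and $\|\Delta-F\|_F^2\le3\epsilon\|\Delta\|_F^2$ for large $N$. By Lemma~\ref{lm:tilt}(b), replacing $\Delta$ by $F$ costs $O(\sqrt\epsilon)$ in $L^2(\nu_h)$.

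Let $\Xi=N^{-1/2}\sum_{i\notin S}\xi_i$. We have $\sum_i|v_i-1|=o(N)$. By (F4), the density \eqref{eq:dens} therefore equals $\varrho(\Xi)+o(1)$ uniformly, where $\varrho(t)=\epsilon^{-1/2}e^{-t^2/(2\epsilon)}$.

Under the product law $\mathsf P_h$, couple each $\ell_i$ maximally with a Bernoulli($p$) variable, independently over $i$. Let $w_i^0$ be the standardized version of that variable. Then $\xi_i-w_i^0$ is centered and has variance at most $C|a_i|$. So replacing $\xi$ by $w^0$ changes $(\xi^\top F\xi,\Xi)$ by at most $C\sum_i\omega_i|a_i|\to0$ in mean square. By (F5) and the Cram\'er--Wold device, we may next replace $w^0$ by a standard Gaussian vector.

For a Gaussian vector, $\|F\|\to0$ and $\operatorname{Tr}F=0$ make the two components asymptotically independent and centered normal, with variances $2\|F\|_F^2$ and $1-\epsilon$. Since $\varrho$ is bounded and continuous, reweighting by $\varrho(\Xi)$ leaves the limit of the first component unchanged. Now let $\epsilon\to0$. We find that $T_\Delta$ is asymptotically $\mathcal N(0,\|\Delta\|_F^2/2)$ up to a deterministic shift. The shift vanishes, because $T_\Delta$ is centered and has bounded variance.

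\textbf{Exponential moments.} For $t\in[0,2]$, Lemma~\ref{lm:var} gives
\[
\Bigl\|\frac{d}{dt}\bar w_{J+t\Delta}\Bigr\|=\|\Cov_{J+t\Delta}(w,T_\Delta)\|\le C(1+\|\bar w_{J+t\Delta}\|)\|\Delta\|_F .
\]
By Gronwall's inequality, $\|\bar w_{J+t\Delta}\|$ is bounded on this interval. Hence
\[
\log\pi_J[e^{2T_\Delta}]=\int_0^2(2-t)\Var_{J+t\Delta}(T_\Delta)\,dt=O(1).
\]
Thus $e^{T_\Delta}$ is uniformly integrable, and \eqref{eq:mgf} follows. \qed

\subsection{Proof of Theorem \ref{th:vc}}

We may assume that $\theta\le c$, since otherwise the bound is trivial. Condition on $\zeta$, and let $\mathcal C$ be the family of rejection sets together with the empty set. Put $F_\cR(Z)=\pi_{J(Z)}(\cR)$. By Lemma~\ref{lm:post} and \eqref{eq:sym},
\[
|\Pow-\Size|\le C\theta+\E\max_{\cR\in\mathcal C}|F_\cR(Z)-\E F_\cR(Z)| .
\]
Let $Z'$ be an independent copy of $Z$, and let $Z_t=Z\sin t+Z'\cos t$. For each $t$, the pair $(Z_t,dZ_t/dt)$ has the law of $(Z,Z')$. Jensen's inequality and integration over $t\in[0,\pi/2]$ bound the last expectation by
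\[
\frac\pi2\,\E\max_{\cR\in\mathcal C}|\langle\nabla F_\cR(Z),Z'\rangle| .
\]
Given $Z$, this is the maximum of a centered Gaussian process that vanishes at the empty set. By Lemma~\ref{lm:sens}, its increments have variance at most $\Gamma(Z)^2\pi_{J(Z)}(\cR\triangle\cR')$. By (F6), its conditional expected maximum is at most $C\,\Gamma(Z)\sqrt{V+1}$. Finally, $\E\,\Gamma(Z)\le C\theta/\sqrt N$. \qed

\subsection{Proof of Corollary \ref{co:ex}}

Warren's theorem \cite{warren} states that $V\ge k$ polynomials of degree at most $3$ in $k$ real variables have at most $(12eV/k)^k$ strict sign patterns. Raising the threshold slightly removes all ties without changing a rejection set, so strict patterns suffice.

For (a), write $A=\sum_{j\le d}\lambda_jf_jf_j^\top$. For fixed $w$, the quantity $w^\top Aw+u^\top w-t$ is a cubic polynomial in $k=(N+1)(d+1)$ parameters. Shattering $V\ge k$ points requires $2^V\le(12eV/k)^k$, so $V\le CNd$.

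For (b), there are at most $N^{2T}$ ways to choose the $T$ positions, and each choice leaves $k=T+N+1$ parameters. Hence $V\le C(N+T\log N)$.

For (c), there are at most $(T+N)^{C(T+1)}$ circuits, so $V\le C(T+1)\log(T+N)$. Theorem~\ref{th:vc} gives all three claims. \qed

\subsection{Proof of Lemma \ref{lm:sphere}}

With $G$ as in (F2), put
\[
H(x,z)=\int\log\frac{z-t}{z-x}\,d\mu(t),\qquad y(z)=z-\frac1{G(z)}=\frac{\kappa^2G(z)}{1-(1-2\kappa)G(z)} .
\]
As $z$ runs from $1$ to $\infty$, the value $y(z)$ decreases from $\kappa$ to $0$. The derivative $\partial_zH=G(z)-1/(z-x)$ has the sign of $y(z)-x$.

If $0<x<\kappa$, the supremum of $H(x,\cdot)$ over $z>1$ is attained where $y(z)=x$. Its derivative in $x$ is then $G(z)=x/(\kappa^2+(1-2\kappa)x)$. If $x\ge\kappa$, the supremum is approached as $z\downarrow1$, and its derivative is $1/(1-x)$. The supremum is convex in $x$. By Jensen's inequality it lies between $0$ and $-\log(1-x)$. It is thus continuous and vanishes at $0$, and comparison with \eqref{eq:rate} gives $\sup_{z>1}H(x,z)=2\cI(x)$.

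(a) Write $u=g/\|g\|$ with $g$ standard Gaussian, and let $\lambda_i$ be the eigenvalues of $\Lambda$. For $z>1$ and large $N$,
\[
\PP\bigl(g^\top(\Lambda-x)g\ge0\bigr)\le\E\exp\frac{g^\top(\Lambda-x)g}{2(z-x)}=\prod_i\Bigl(\frac{z-\lambda_i}{z-x}\Bigr)^{-1/2}=e^{-N(H(x,z)/2+o(1))}.
\]
Optimizing over $z$ proves the claim.

(b) Fix $z>1$ and put $y=y(z)$. Tilt the law of $g$ by the exponential above, with $y$ in place of $x$. In the eigenbasis, the tilted coordinates are independent with bounded variances $(z-y)/(z-\lambda_i)$. Since $(z-y)G(z)=1$, we have $\|g\|^2/N\to1$ and $g^\top(\Lambda-y)g/N\to0$ in tilted probability. Undoing the tilt gives
\[
\PP(u^\top\Lambda u\ge y-\epsilon/2)\ge e^{-N(\cI(y)+o(1))}.
\]
Now write $u=u_1e_1+(1-u_1^2)^{1/2}u'$, where $e_1$ is a top eigenvector. The vector $u'$ is uniform on the unit sphere of $e_1^\perp$ and independent of $u_1$, and the last bound applies to it. The beta law of $u_1^2$ gives
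\[
\PP\Bigl(u_1^2\ge\frac{x-y}{1-y}\Bigr)=\Bigl(\frac{1-x}{1-y}\Bigr)^{N/2}e^{o(N)} .
\]
On the intersection of the two events, $u^\top\Lambda u\ge x-\epsilon$ for large $N$. The combined exponent is $\cI(y)+\frac12\log\frac{1-y}{1-x}$, which tends to $\cI(x)$ as $z\downarrow1$. \qed

\subsection{Proof of Lemma \ref{lm:summary}}

(a) Apply (F7) conditionally on $M$. This gives a standard Gaussian $\tilde Z$, independent of $M$, with $\E\|Z-\tilde Z\|_F^2\le2\,\E D(M)$. The first inequality holds because $\E[J(\tilde Z)\mid M]=0$. When both matrices lie in $\mathcal G$,
\[
\|J(Z)-J(\tilde Z)\|_F\le\beta(\|Z\|+\|\tilde Z\|)\|Z-\tilde Z\|_F\le6\theta N^{-1/2}\|Z-\tilde Z\|_F .
\]
By (F1), $\E\|J(Z)\|_F^4\le CN^2\theta^4$. The complementary event therefore contributes at most $CN\theta^2e^{-N}$ to the second moment.

(b) \textbf{Freezing the spectrum.} Write $W=U\Lambda U^\top$, where $\Lambda$ holds the ordered eigenvalues and $U$ is Haar distributed and independent of $\Lambda$. Put $\bar\Lambda=\E\Lambda$ and $W^*=U\bar\Lambda U^\top$. Almost surely the only possible repeated eigenvalue is the constant $-q/\Omega$, so $W^*$ is a function of $Z$. By the Gaussian Poincar\'e inequality, each eigenvalue has variance at most $4\,\E\|Z\|^2/\Omega^2\le C/N$. Hence
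\begin{equation}\label{eq:freeze}
\E\|W-W^*\|_F^2\le C .
\end{equation}
By (F1) and (F2), $\bar\Lambda$ satisfies the hypotheses of Lemma~\ref{lm:sphere}. By interlacing, so does each of its compressions to a subspace of codimension $o(N)$.

Let $\cL(A)=\E e^{N\langle A,W^*\rangle}$ for symmetric $A$. This is a symmetric convex function of the eigenvalues of $A$. We claim that
\begin{equation}\label{eq:lap}
\log\cL(A)\le(\gamma/2+o(1))N\|A\|_F^2\quad\text{for every sequence with }\|A\|_F^2=o(N).
\end{equation}

\textbf{Small or negative eigenvalues.} Fix $\eta\in(0,1/4)$ and suppose that $A\preceq\eta I_N$. Jensen's inequality gives $\cL(A)\le\E e^{N\langle A,W\rangle}$. In the eigenbasis of $A$, the right side factors over independent $\chi_q^2$ variables. For $t\le\eta$ we have $\log\E e^{t(\chi_q^2-q)}\le qt^2/(1-2\eta)$. Since $N\le\Omega$ and $\kappa^2\le\gamma/2$,
\begin{equation}\label{eq:ann}
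\log\cL(A)\le\frac{\kappa_N^2}{1-2\eta}N\|A\|_F^2\le\frac{\gamma/2+o(1)}{1-2\eta}N\|A\|_F^2 .
\end{equation}

\textbf{Splitting a general matrix.} Let $\sigma_i$ be the eigenvalues of $A$. We have $\int_0^\infty\epsilon\,\#\{i:|\sigma_i|>\epsilon\}\,d\epsilon=\|A\|_F^2/2$. So some $\epsilon\in[\eta e^{-1/\eta^2},\eta]$ satisfies
\[
\epsilon^2\,\#\{i:|\sigma_i|>\epsilon\}\le\eta^2\|A\|_F^2 .
\]
Define $\sigma_i''=-\epsilon\operatorname{sign}(\sigma_i)$ when $|\sigma_i|>\epsilon$, and $\sigma_i''=\sigma_i$ otherwise. Put $\sigma'=\sigma-\sigma''$, and let $A'$ and $A''$ be the corresponding diagonal matrices. Then $A'$ has rank $o(N)$ and $\|A''\|\le\eta$. The Cauchy--Schwarz inequality gives
\[
\|A'\|_F^2+\|A''\|_F^2\le(1+4\eta)\|A\|_F^2 .
\]
The vectors $\sigma'$ and $\sigma''$ are oppositely ordered. By (F9), $\sigma$ is majorized by the spectrum of $A'+OA''O^\top$ for every orthogonal $O$. Thus $\cL(A)\le\cL(A'+OA''O^\top)$. The spectrum of $W^*$ is deterministic, so averaging over a Haar matrix $O$ gives
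\[
\cL(A)\le\cL(A')\,\cL(A'').
\]
The second factor is bounded by \eqref{eq:ann}.

\textbf{The low-rank factor.} Write $\langle A',W^*\rangle=\sum_i\sigma_i'\,u_i^\top\bar\Lambda u_i$, where the $u_i$ form a uniformly random orthonormal frame of $o(N)$ vectors. Reveal those with $\sigma_i'<0$ first. Given its predecessors, each $u_i$ is uniform on the unit sphere of their orthogonal complement.

Apply Lemma~\ref{lm:sphere}(a) at the points $x=j/K$ for $0\le j<K$. Use $u_i^\top\bar\Lambda u_i\le1+o(1)$, together with $tx-\cI(x)\le tx-x^2/(2\gamma)\le\gamma t^2/2$. Uniformly in $t\ge0$ and in the predecessors, this gives
\[
\E\bigl[e^{Nt\,u_i^\top\bar\Lambda u_i}\mid\text{predecessors}\bigr]\le\exp\bigl(N(\gamma t^2/2+2t/K+o(1))\bigr).
\]
Each positive $\sigma_i'$ is at least $\eta e^{-1/\eta^2}$, and $K$ is arbitrary. So each such index contributes a factor of at most $\exp(N(\gamma/2+o(1))\sigma_i'^2)$. After these indices are integrated out, the negative part is bounded by \eqref{eq:ann}. Collecting the factors and letting $\eta\to0$ proves \eqref{eq:lap}.

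\textbf{Conclusion.} Let $\bar W=\E[W^*\mid M]$ and $\lambda^2=2B/(\gamma N)$, which is $o(N)$ by A3. Since \eqref{eq:lap} holds for every sequence, it is uniform over $\|A\|_F=\lambda$. The Donsker--Varadhan inequality with $A=\lambda\bar W/\|\bar W\|_F$ gives
\[
N\lambda\|\bar W\|_F\le D(M)+\log\cL(A)\le(2+o_p(1))B .
\]
Thus $\|\bar W\|_F^2\le(2\gamma+o_p(1))B/N$. By \eqref{eq:freeze} and $B/N\to\infty$, the same bound holds for $\E[W\mid M]$. Finally, $J(Z)=\beta\Omega W$ and $\beta\Omega\le\theta$. \qed

\subsection{Proof of Theorem \ref{th:env}}

The assumptions give $\theta\to0$ and $\theta^2B/N=O(1)$. Write $J=J(Z)$, $\cR=\cR(Z,\zeta)$ and $M_0=(\zeta,\cR)$. Then $D(M_0)$ is minus the logarithm of the conditional probability, given $\zeta$, of the realized set. There are at most $e^B$ sets, so $\E D(M_0)\le B$ and $\PP(D(M_0)>B+t)\le e^{-t}$.

The entries of $ZZ^\top-qI_N$ on and above the diagonal are centered and uncorrelated, with variance at most $2q$. For an independent copy $J'$ of $J$, we thus have
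\begin{equation}\label{eq:mom}
\E\|J\|_F^2\le CN\theta^2,\qquad\E\textstyle\sum_iJ_{ii}^2\le C\theta^2,\qquad\E\langle J,J'\rangle^2\le C\theta^4 .
\end{equation}

\textbf{Step 1: Refining the summary.} Regard $J$ as a vector in the Euclidean space of symmetric matrices. Let $Y_t=tJ+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion in that space, and let $M_t=(M_0,Y_t)$. The density of $\PP_{Z|M_0}$ with respect to $\PP_Z$ is constant on its support. Therefore
\[
D(M_t)=D(M_0)+\KL(\PP_{Z|M_t}\,\|\,\PP_{Z|M_0}).
\]
For $t\le1/\theta$, the last term has mean at most $CN\theta=o(B)$, by (F8) and \eqref{eq:mom}. Then (F8) and Lemma~\ref{lm:summary}(a) give
\[
\int_0^{1/\theta}\E\|\Cov(J\mid M_t)\|_F^2\,dt\le\E\bigl\|\E[J\mid M_{1/\theta}]\bigr\|_F^2=O(1).
\]
Choose $t\le1/\theta$ at which the integrand is $O(\theta)$. Put $M=M_t$, $\Sigma=\Cov(J\mid M)$ and $\Delta_0=\E[J\mid M]$. By this choice and Lemma~\ref{lm:summary}(b),
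\begin{equation}\label{eq:pin}
\|\Sigma\|_F=o_p(1),\qquad\|\Delta_0\|_F^2/2\le b^2+o_p(1).
\end{equation}

\textbf{Step 2: Replicas.} Fix an integer $k\ge2$. Given $M$, draw independent copies $(Z_j,\tilde Z_j)$, $1\le j\le k$, of the pair in Lemma~\ref{lm:summary}(a). Put
\[
J_j=J(Z_j),\qquad\tilde J_j=J(\tilde Z_j),\qquad\Delta_j=J_j-\tilde J_j,\qquad J_*=\sum_{j=1}^k\tilde J_j .
\]
The $N\times kq$ matrix $(\tilde Z_1,\dots,\tilde Z_k)$ is standard Gaussian and independent of $M$. Its posterior matrix is $J_*$, in the model with dimension $kq$ and the same $\tau$. In that model, $\theta$ is replaced by a number at most $\sqrt k\,\theta$. Hence \eqref{eq:sym} and Lemma~\ref{lm:sens} give
\begin{equation}\label{eq:null}
\E\,\pi_{J_*}(\cR)=\Size,\qquad\|\bar w_{J_*}\|=o_p(1).
\end{equation}

For each $j$, the matrices $\tilde Z_i$ with $i\ne j$ are independent of $(M,Z_j)$. Replacing $\tilde Z_j$ by $Z_j$ therefore gives another standard Gaussian $N\times kq$ matrix, independent of $\zeta$. Its posterior matrix is $J_*+\Delta_j$, and $\cR=\cR(Z_j,\zeta)$ almost surely. Consider the test in dimension $kq$ that applies the given test to the $j$th block and ignores the others. Under the Gaussian prior it rejects with probability $\Pow_G$. Lemma~\ref{lm:post} now yields
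\begin{equation}\label{eq:alt}
\E\,\pi_{J_*+\Delta_j}(\cR)=\Pow+o(1),\qquad1\le j\le k .
\end{equation}

\textbf{Step 3: Overlaps.} We have $\|J_*\|=o_p(1)$ by (F1). The matrices $\Delta_0,\dots,\Delta_k$ are admissible in probability, by (F1), \eqref{eq:mom} and Lemma~\ref{lm:summary}(a). For $\Delta_0$ we also use Jensen's inequality.

Let $i\ne j$ both be positive. Each of $(J_i,\tilde J_j)$, $(\tilde J_i,J_j)$ and $(\tilde J_i,\tilde J_j)$ is an independent pair. So \eqref{eq:mom} gives $\langle\Delta_i,\Delta_j\rangle=\langle J_i,J_j\rangle+o_p(1)$. Given $M$, the variable $\langle J_i,J_j\rangle$ has mean $\|\Delta_0\|_F^2$ and variance $\|\Sigma\|_F^2+2\langle\Delta_0,\Sigma\Delta_0\rangle=o_p(1)$.

Similarly, $\langle\Delta_0,J_j\rangle$ has conditional mean $\|\Delta_0\|_F^2$ and conditional variance $\langle\Delta_0,\Sigma\Delta_0\rangle$. Also $\E\langle\Delta_0,\tilde J_j\rangle^2\le C\theta^4$ by Jensen's inequality. Altogether,
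\begin{equation}\label{eq:over}
\langle\Delta_i,\Delta_j\rangle=\|\Delta_0\|_F^2+o_p(1),\qquad0\le i<j\le k .
\end{equation}

\textbf{Step 4: Averaging.} Let $L_j=d\pi_{J_*+\Delta_j}/d\pi_{J_*}$. Fix $K>0$, and let $\mathcal J=\{j\ge1:\|\Delta_j\|_F^2\le2K\}$. By Lemma~\ref{lm:lan}(a) and \eqref{eq:over}, the functions $L_j-L_0$ with $j\in\mathcal J$ have pairwise inner products $o_p(1)$ in $L^2(\pi_{J_*})$. Their squared norms are at most $e^K+o_p(1)$. The Cauchy--Schwarz inequality gives
\[
\frac1k\sum_{j=1}^k\pi_{J_*+\Delta_j}(\cR)\le\pi_{J_*+\Delta_0}(\cR)+\sqrt{\frac{e^K}{k}}+\frac{k-|\mathcal J|}{k}+o_p(1).
\]
By Lemma~\ref{lm:lan}(c) and \eqref{eq:pin}, the first term on the right is at most $\Psi_b(\pi_{J_*}(\cR))+o_p(1)$. By Markov's inequality and Lemma~\ref{lm:summary}(a), the third term has mean at most $C_b/K$, where $C_b$ does not depend on $k$ or $K$.

All the error terms can be taken bounded, so we may take expectations. Using \eqref{eq:null}, \eqref{eq:alt} and the concavity of $\Psi_b$, we obtain
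\[
\limsup\Pow\le\Psi_b(\alpha)+\sqrt{e^K/k}+C_b/K .
\]
Let $k\to\infty$ and then $K\to\infty$. Since $\Psi_b(\alpha)=\Phi(b-z_\alpha)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{th:att}}

When $P=Q$, the vector $w$ is uniform and independent of $(Z,\zeta)$, so the test has level $\alpha$. Every candidate $c$ is orthogonal to $\one$. Hence $\|Z^\top c\|$ is unchanged by translations and rotations of the observations, which proves the second claim.

Fix a small $\epsilon>0$, and let $d=\lfloor B/(N(\cI(x_*)+2\epsilon))\rfloor$. By A3, $d\to\infty$ and $d=o(\min(N,q))$. The $(d+1)$th largest eigenvalue of $W$ tends to $1$ in probability. For $\kappa=0$ this follows from (F1), and for $\kappa>0$ from (F1) and (F2).

By interlacing, Lemma~\ref{lm:sphere}(b) then applies uniformly to the compressions of $W$ met in the construction, with probability tending to one. Each list has at least $e^{N(\cI(x_*)+2\epsilon)}/2$ members. So the conditional probability that $c_k^\top Wc_k<x_*-\epsilon$ is at most $\exp(-e^{N\epsilon}/2)$. Put $A=d^{-1/2}\sum_kc_kc_k^\top$. Since $\beta\Omega/\theta\to1$, a union bound shows that, with probability tending to one,
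\begin{equation}\label{eq:sig}
\langle A,J(Z)\rangle\ge(1-o(1))(x_*-\epsilon)\,\theta\sqrt d .
\end{equation}

We have $\|A\|_F=1$ and $\|A\|=d^{-1/2}$. By rotation invariance, the range of $A$ is a uniformly random $d$-dimensional subspace of $\one^\perp$. The second moment of the beta law gives $\E\sum_iA_{ii}^2\le N(d+2)/(N^2-1)\to0$. Thus $A$ is admissible in probability.

Let $M$ consist of $\zeta$ and the selected indices, so that $\E D(M)\le B$. Take $\tilde Z$ from Lemma~\ref{lm:summary}(a), and put $\tilde J=J(\tilde Z)$ and $\Delta=J(Z)-\tilde J$. As in the previous proof, $\tilde J$ and $\Delta$ satisfy the hypotheses of Lemma~\ref{lm:lan} in probability. Independence gives $\E\langle A,\tilde J\rangle^2=2\beta^2q\to0$.

Let $t_0=\pi_0[w^\top Aw]$ and $\tilde t=\pi_{\tilde J}[w^\top Aw]$. By Lemma~\ref{lm:lan}(b), $w^\top Aw-t_0$ is asymptotically $\mathcal N(0,2)$ under $\pi_0$, and so is $w^\top Aw-\tilde t$ under $\pi_{\tilde J}$. By \eqref{eq:sym}, $\E[\pi_{\tilde J}\mid M]=\pi_0$. Comparing characteristic functions gives $\E e^{iu(\tilde t-t_0)}\to1$ for every real $u$, so $\tilde t-t_0=o_p(1)$.

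The critical value for $w^\top Aw$ is therefore $t_0+\sqrt2z_\alpha+o_p(1)$. Under $\pi_{J(Z)}=\pi_{\tilde J+\Delta}$, Lemma~\ref{lm:lan}(b) shows that $w^\top Aw-t_0-\langle A,J(Z)\rangle$ is asymptotically $\mathcal N(0,2)$. Lemma~\ref{lm:post} and \eqref{eq:sig} now give
\[
\liminf\Pow\ge\Phi\Biggl(\frac{b\,(x_*-\epsilon)}{\sqrt{2\gamma(\cI(x_*)+2\epsilon)}}-z_\alpha\Biggr).
\]
Let $\epsilon\to0$ slowly with $N$. Since $x_*^2=2\gamma\cI(x_*)$, the right side tends to $\Phi(b-z_\alpha)$. Theorem~\ref{th:env} supplies the reverse inequality. \qed

\section{Additional Technical Results}\label{app:tech}

\subsection{Results Quoted from the Literature}

\begin{enumerate}
\item[(F1)] \emph{Singular values} \cite{ds}. With probability at least $1-2e^{-t^2/2}$, the $\min(N,q)$ singular values of $Z$ lie between $|\sqrt q-\sqrt N|-t$ and $\sqrt q+\sqrt N+t$. On this event $\|W\|\le(1+t/\sqrt N)^2$. We write $\mathcal G$ for the event with $t=2\sqrt N$.

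\item[(F2)] \emph{Limiting spectrum} \cite{mp,baiyin}. Under A3, the spectral distribution of $W$ converges in probability to a centered law $\mu$. It is the point mass at $0$ if $\kappa=0$, an affine image of the Marchenko--Pastur law if $0<\kappa<1/2$, and the semicircle law if $\kappa=1/2$. For $\kappa>0$ its support has right endpoint $1$. For $z>1$, the function $G(z)=\int(z-t)^{-1}d\mu(t)$ satisfies $z=1/G+\kappa^2G/(1-(1-2\kappa)G)$, and $G(1+)=1/(1-\kappa)$.

\item[(F3)] \emph{Brascamp--Lieb inequality} \cite{bl}. If $y$ has density $e^{-\psi}$ with $\nabla^2\psi\succeq\lambda I$ and $\lambda>0$, then $\Var f(y)\le\lambda^{-1}\E\|\nabla f(y)\|^2$. The Gaussian Poincar\'e inequality is a special case.

\item[(F4)] \emph{Local limit theorem} (Platonov; see \cite{pitman}). A sum $X$ of independent Bernoulli variables with variance $\sigma^2$ satisfies $\sup_{j\in\mathbb Z}|\sigma\PP(X=j)-\Phi'((j-\E X)/\sigma)|\le C/\sigma$.

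\item[(F5)] \emph{Invariance principle} \cite{moo}. Take multilinear polynomials of degree at most two in independent standardized variables with bounded third absolute moments. Suppose their variances are bounded, and the sum of squared coefficients involving any one variable tends to zero uniformly. Then replacing the variables by standard Gaussians changes the characteristic function by $o(1)$ at each point.

\item[(F6)] \emph{Dudley's bound for VC classes} \cite[Chapter 8]{vershynin}. Let a centered Gaussian process be indexed by a class of VC dimension $V\ge1$ that contains $\emptyset$, with $X_\emptyset=0$. If $\E(X_\cR-X_{\cR'})^2\le\pi(\cR\triangle\cR')$ for a probability measure $\pi$, then $\E\sup_\cR|X_\cR|\le C\sqrt V$.

\item[(F7)] \emph{Transport inequality} \cite{talagrand}. A law at relative entropy $D$ from the standard Gaussian law can be coupled to it with mean squared Euclidean distance at most $2D$.

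\item[(F8)] \emph{Gaussian channel} \cite{eldan,eam}. Let $X$ be a random vector with finite moments, and let $Y_t=tX+\mathsf B_t$ with $\mathsf B$ an independent standard Brownian motion. The mutual information of $X$ and $Y_t$ is at most $t\,\E\|X\|^2/2$. Moreover, $\E\|\E[X\mid Y_T]\|^2=\|\E X\|^2+\int_0^T\E\|\Cov(X\mid Y_t)\|_F^2\,dt$.

\item[(F9)] \emph{Lidskii's theorem} \cite[Section III.4]{bhatia}. For symmetric $A$ and $A'$, the vector $\lambda^\downarrow(A)+\lambda^\uparrow(A')$ of oppositely ordered eigenvalue sums is majorized by the spectrum of $A+A'$.
\end{enumerate}

\subsection{Labels in an External Field}\label{app:tilt}

For $h\in\R^N$, let $\nu_h(w)\propto e^{h^\top w}$ on $\mathcal W$. Choose $p_1,\dots,p_N\in(0,1)$ with $\sum_ip_i=n$ such that $\operatorname{logit}(p_i)-h_i/s$ does not depend on $i$. Let $\mathsf P_h$ be the law under which the $\ell_i$ are independent Bernoulli($p_i$). Then $\nu_h$ is $\mathsf P_h$ conditioned on $\sum_i\ell_i=n$. Put
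\[
a_i=(p_i-p)/s,\qquad v_i=p_i(1-p_i)/s^2,\qquad\xi=w-a .
\]
Under $\mathsf P_h$ the $\xi_i$ are independent, bounded and centered, with variances $v_i$. For $S\subset\{1,\dots,N\}$, the $\nu_h$-law of $(\xi_i)_{i\notin S}$ has density
\begin{equation}\label{eq:dens}
\mathsf P_h\Bigl(\textstyle\sum_i\xi_i=0\ \Big|\ (\xi_i)_{i\notin S}\Bigr)\Big/\ \mathsf P_h\Bigl(\sum_i\xi_i=0\Bigr)
\end{equation}
with respect to its $\mathsf P_h$-law.

Implicit differentiation shows that $h\mapsto a$ has Jacobian $\operatorname{diag}(v)-vv^\top/\sum_iv_i$. This map is therefore $C$-Lipschitz, and $a(0)=0$. Also $|v_i-1|\le C|a_i|$. Call $h$ \emph{good} if $\|h\|^2\le c_1N$, where $c_1=c_1(p_0)$ is small enough to force $\sum_i|v_i-1|\le N/8$.

\begin{lemma}\label{lm:tilt}
\begin{enumerate}
\item[(a)] For every $h$, we have $\Cov_{\nu_h}(w)\preceq CI_N$.
\item[(b)] If $h$ is good, $u\in\R^N$, and $A$ is symmetric with zero diagonal, then
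\[
\nu_h[(u^\top\xi+\xi^\top A\xi)^2]\le C(\|u\|^2+\|A\|_F^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i\ne j$, and let $e_k$ be the elementary symmetric polynomials in the weights $e^{h_l/s}$ with $l\ne i,j$. Newton's inequality $e_{n-2}e_n\le e_{n-1}^2$ shows that $\ell_i$ and $\ell_j$ have nonpositive covariance. Each row of the covariance matrix sums to zero. Its operator norm is therefore at most twice its largest diagonal entry, which is bounded.

(b) For bounded $N$ the claim is immediate, since $|\xi_i|\le C$. For large $N$, split the indices into three blocks of size at least $N/4$. Each block $S$ has $\sum_{i\in S}v_i\ge N/8$. By (F4), the numerator of \eqref{eq:dens} is at most $C/\sqrt N$ and the denominator is at least $c/\sqrt N$. So the density is bounded.

Divide the monomials of $u^\top\xi+\xi^\top A\xi$ into three groups, each of which avoids one block. The second moment of each group under $\nu_h$ is at most $C$ times its second moment under $\mathsf P_h$. The latter is at most $C(\|u\|^2+\|A\|_F^2)$ by independence.
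\end{proof}

\end{document}
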